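# A Short NP-Completeness Proof for Event Delay Sequence Cover

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsuruta, Shoudai and Takeuchi proved that it is NP-complete to decide whether a given number of three-event patterns can cover a given fraction of a time-stamped log. In this paper, we give a simpler proof. We reduce from VERTEX COVER by writing one word of seven events for each edge, and we check the reduction by reading that word. The cover rate and the maximum time delay are both 1. The same construction proves their theorem on patterns with wildcards, provided that the alphabet or the length of an event is part of the input.**

***Index Terms*—sequential pattern, data screening, string cover, vertex cover, NP-completeness.**

## I. Introduction

A log of darknet traffic contains many packets sent by familiar malware, and these can hide the traces of a new attack. Tsuruta et al. [8] proposed to screen such a log by finding a few sequential patterns and deleting the packets which they cover. They formalized the choice of patterns as the problem $R$-EC, where $R$ is the number of events in a pattern, and proved that 3-EC is NP-complete.

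Their reduction starts from EXACT COVER BY 3-SETS with $n=3q$ elements and $m$ triples. Its database has two parts, one listing the triples and the other listing all the elements. The maximum delay $n-1$ lets a pattern reach across the second part, and the cover rate $(3q+n)/(3m+n)$ is chosen so that counting the covered incidents in both parts forces an exact cover.

Our purpose is to remove this global counting. We use one kind of block, of constant length, and require every incident to be covered. A pattern can then match only three adjacent incidents, so the proof comes down to inspecting one block.

Related problems have been studied for strings. For example, Cole et al. [2] proved NP-completeness of covering a string with few substrings of a given length, using 3-SAT (see the account in [3]). For length 3, their problem is the case of 3-EC in which the times are consecutive integers and the cover rate and maximum delay are 1. We therefore claim only a simpler proof, and not a new hardness result.

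Our block is built on two known ideas. The encoding of an edge $\{u,v\}$ by $\#u\#v\#$ comes from the VERTEX COVER reduction of Charikar et al. [1] for grammar compression, which follows Storer and Szymanski [7]. The fact that a cover of a string must contain a prefix and a suffix is standard (see, e.g., [6]). We combine them by adding one letter at each end of the edge word. These two letters force the patterns we need, so that no separate blocks for the vertices are required. The only result which we use without proof is the NP-completeness of VERTEX COVER [4], [5].

In this paper, we first recall the definitions. Next we prove that 3-EC is NP-complete. Lastly we carry the proof over to patterns with wildcards.

## II. Preliminaries

We state the definitions of [8] for patterns of three events. An *incident* is a pair $(t,e)$ of a time $t$ and an *event* $e$ from a set $X$. An *incident database* $D$ is a finite nonempty set of incidents. Numbers in an input are rationals written in binary.

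*Definition 1 (ED sequences):* A *$(3,T_{\max})$-event delay sequence*, or *ED sequence*, is a tuple $\pi=(a_1,\tau_1,a_2,\tau_2,a_3)$ with $a_1,a_2,a_3\in X$ and $0<\tau_1,\tau_2\le T_{\max}$. An event may be repeated.

*Definition 2 (Matching):* The sequence $\pi$ *matches* a set of three incidents if, in time order, they are $(t_1,a_1),(t_2,a_2),(t_3,a_3)$ with $t_2-t_1\le\tau_1$ and $t_3-t_2\le\tau_2$.

All times in our reduction are distinct, so it does not depend on how simultaneous incidents are ordered.

*Definition 3 (Cover rate):* A set $P$ of ED sequences *covers* an incident of $D$ if the incident lies in a subset of $D$ matched by a member of $P$. The *cover rate* $cover_D(P)$ is the fraction of the incidents of $D$ covered by $P$.

**3-EVENT DELAY SEQUENCE COVER (3-EC)**

INSTANCE: An incident database $D$, numbers $\sigma\in[0,1]$ and $T_{\max}>0$, and a positive integer $K$.

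QUESTION: Does some set $P$ of at most $K$ $(3,T_{\max})$-ED sequences satisfy $cover_D(P)\ge\sigma$?

Raising a delay to $T_{\max}$ destroys no match. Hence we consider only sequences $(a,T_{\max},b,T_{\max},c)$, and write such a sequence as the *word* $abc$.

## III. Event Delay Sequence Cover

The following statement contains Theorem 1 of [8].

**Theorem 1:** 3-EC is NP-complete, even when $\sigma=T_{\max}=1$.

*Proof:* A solution needs at most one word for each covered incident, and its cover rate can be computed by examining all triples of incidents. Thus 3-EC is in NP. For hardness we use the following NP-complete problem [4], [5].

**VERTEX COVER**

INSTANCE: A simple graph $G=(V,E)$ and a positive integer $k$.

QUESTION: Does some set $C$ of at most $k$ vertices contain an endpoint of every edge?

We may assume that $E\neq\emptyset$ and, by deleting isolated vertices, that every vertex lies on an edge. Let $X=V\cup\{\#\}$, where $\#$ is a new symbol. For the $i$-th edge $\{u,v\}$, with its endpoints in either order, we put into $D$ a *block* of seven incidents at the times $8i+1,\ldots,8i+7$, whose events are

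$$u\quad \#\quad u\quad \#\quad v\quad \#\quad v.$$

Let $\sigma=T_{\max}=1$ and $K=|V|+k$. This takes polynomial time.

Different blocks are at least 2 apart in time, so a word can match only three adjacent incidents of one block. In the block above, the first incident is covered only by $u\#u$, and the last only by $v\#v$. These two words cover everything except the middle incident, which is covered exactly by the words $\#u\#$, $u\#v$ and $\#v\#$. Therefore:

> $(\ast)$ $P$ covers the whole block if and only if $P$ contains both $u\#u$ and $v\#v$, and at least one of $\#u\#$, $u\#v$, $\#v\#$.

First, let $C$ be a vertex cover with $|C|\le k$. The set

$$P=\{w\#w\mid w\in V\}\cup\{\#w\#\mid w\in C\}$$

has at most $K$ words, and it covers every block by $(\ast)$.

Conversely, let $P$ cover every block, with $|P|\le K$. By $(\ast)$, $P$ contains all the $|V|$ words $w\#w$, so it has at most $k$ other words. From each of these other words take the first vertex appearing in it, if any, and call the resulting set $C$. Then $|C|\le k$. For every edge $\{u,v\}$, one of $\#u\#$, $u\#v$, $\#v\#$ is among the other words, by $(\ast)$ and $u\ne v$. Hence $u\in C$ or $v\in C$, and $C$ is a vertex cover. ■

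## IV. Event Pattern Delay Sequence Cover

Tsuruta et al. also state, as a consequence of their first theorem, that the problem with wildcards is NP-complete [8, Theorem 2]. In this section, we write out the deduction.

An event is now an $N$-tuple of strings over a finite alphabet $\Sigma$, where the $i$-th string has length at most $k_i$. The symbols '?' and '$*$' are not in $\Sigma$.

*Definition 4 (Event patterns):* An *atom pattern* is either '$*$' or a nonempty string over $\Sigma\cup\{?\}$. The former matches every nonempty string. The latter matches the strings obtained from it by replacing each '?' with a symbol of $\Sigma$. An *event pattern* is an $N$-tuple of atom patterns, the $i$-th of length at most $k_i$, and it matches events componentwise.

*Definition 5 (Size):* Let $Q=k_1+\cdots+k_N$. If an event pattern $p$ has $n_\Sigma(p)$ occurrences of symbols of $\Sigma$ and $n_?(p)$ occurrences of '?', then

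$$size(p)=(Q+1)\,n_\Sigma(p)+n_?(p).$$

An *EPD sequence* is an ED sequence with event patterns in place of events. Definitions 2 and 3 apply to it, with each event required to be matched by the corresponding pattern.

**3-EVENT PATTERN DELAY SEQUENCE COVER (3-EPC)**

INSTANCE: $D,\sigma,T_{\max},K$ as in 3-EC, and a minimum size $S$.

QUESTION: Does some set $P$ of at most $K$ $(3,T_{\max})$-EPD sequences, all of whose event patterns have size at least $S$, satisfy $cover_D(P)\ge\sigma$?

We regard the event format $(\Sigma,N,k_1,\ldots,k_N)$ as part of the instance. Some such convention is needed for the statement in [8] as well. If the whole format is fixed, there are only constantly many sequences with both delays equal to $T_{\max}$, and all sets of them can be tried in polynomial time.

**Theorem 2:** With the event format as part of the instance, 3-EPC is NP-complete. It remains so when $N=\sigma=T_{\max}=1$, under either one of the restrictions $\Sigma=\{0,1\}$ and $k_1=1$.

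*Proof:* An event pattern is no longer than any event which it matches, so membership in NP follows as in Theorem 1.

Take the instance constructed in Theorem 1, and rename its events by distinct strings in $\Sigma^L$. We may use either $\Sigma=\{0,1\}$ and $L=\lceil\log_2|X|\rceil$, or $\Sigma=X$ and $L=1$. Let $N=1$, $k_1=L$ and $S=L(L+1)$.

A pattern with $L$ symbols of $\Sigma$ has size $S$. Any other pattern has size at most $(L+1)(L-1)+L=S-1$. Thus the permitted event patterns are exactly the strings in $\Sigma^L$, and each matches only itself. A sequence containing a string which names no event covers nothing and can be discarded. Hence the 3-EPC instance has the same answer as the 3-EC instance. ■

## V. Conclusions

In this paper, we proved the NP-completeness of 3-EC from the single edge word $u\#u\#v\#v$. We then deduced the NP-completeness of 3-EPC when the event format is part of the input.

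The length seven cannot be lowered in a reduction of this form, unless P = NP. Indeed, suppose that $\sigma=T_{\max}=1$, the times are distinct integers, and each maximal block of consecutive times has at most six incidents. If some block has fewer than three incidents, there is no solution. Otherwise the first and last words of each block are forced, and together they cover it. Such an instance is decided by comparing the number of distinct forced words with $K$.
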